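# Node Counts for Radial-Basis-Function Networks on the Whole Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes a radial-basis-function network needs for approximation on all of $\mathbb R^r$, with unrestricted weights and a kernel that need not be radial. For every integrable kernel, networks with $M$ nodes and a common smoothing factor have $L^1$ error at least $cM^{-s/r}$ on some compactly supported function of smoothness $s$, and this order is sharp. With two smoothing factors, $r+2$ nodes give arbitrary $L^1$ accuracy for a generic integrable kernel, while $r$ nodes never do. For $L^p$ with $p>1$ we determine exactly the least number of nodes with a common smoothing factor that can give arbitrary accuracy, for integrable kernels of prescribed Sobolev regularity.

## 1 Introduction

Park and Sandberg (1993) gave sharp conditions for the density of two families of radial-basis-function (RBF) networks in $L^1(\mathbb R^r)$, and related conditions for $L^p(\mathbb R^r)$. Their theorems put no limit on the number of nodes. Here we ask how far such a limit can be added when the kernel is chosen as favorably as possible.

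We use the following notation. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The norm and distance in the real space $L^p=L^p(\mathbb R^r)$ are $\|\cdot\|_p$ and $\operatorname{dist}_p$. We put
$$\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx,\qquad D_\sigma f=\sigma^{-r}f(\cdot/\sigma)$$
An *$M$-point measure* is a real linear combination of at most $M$ point masses. A property holds for a *generic* element of a Banach space if it holds on a countable intersection of dense open sets.

For $s>0$, $\Lambda^s$ denotes the Hölder–Zygmund ball of continuous functions $f$ supported in $[0,1]^r$ with $\|f\|_\infty\le1$ and $\|\Delta_h^{\lfloor s\rfloor+1}f\|_\infty\le\|h\|^s$ for all $h$. Here $\Delta_hf=f(\cdot+h)-f$. We also fix $\chi\in C_c^\infty((-1,1)^r)$ with $\sum_{l\in\mathbb Z^r}\chi(\cdot-l)=1$.

Given a kernel $K:\mathbb R^r\to\mathbb R$, let $S_1^M(K)$ be the set of functions
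$$q(x)=\sum_{j=1}^Mw_jK\left(\frac{x-z_j}{\sigma_j}\right)$$
with weights $w_j\in\mathbb R$, centroids $z_j\in\mathbb R^r$, and smoothing factors $\sigma_j>0$. Let $S_0^M(K)$ be the subset in which the $\sigma_j$ have a common value. Its elements are the functions $\mu*D_\sigma K$ with $\mu$ an $M$-point measure and $\sigma>0$ arbitrary. The unions over $M$ are $S_1(K)$ and $S_0(K)$. Following Park and Sandberg, we require $K$ to be radial only where we say so.

Theorems 1 and 2 of Park and Sandberg (1993) give the same criterion for both families: for integrable $K$, each is dense in $L^1$ exactly when $\int K\ne0$. The later lower bounds that we know of restrict either the kernel or its dilations.

- On bounded domains, Maiorov and Meir (2001) obtain the order $(M\log M)^{-s/r}$ for particular types of kernels, and Maiorov (2003) obtains $M^{-s/(r-1)}$ for radial functions.
- On the whole space, Nguyen et al. (2026) treat kernels built from tent functions.
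- On the torus, Maiorov (2005), Dũng and Micchelli (2013), and Dũng and Huy (2020) allow an arbitrary kernel but no dilation. Their bounds lose a logarithmic factor.

There is a reason for these restrictions. On a compact set, a single node can be universal, because the kernel can store a dense sequence of targets at distant locations (compare Maiorov and Pinkus 1999). On the whole space the unused parts of the kernel count toward the error, and it is not evident whether any lower bound holds for all kernels.

We show that the answer depends on both the norm and the family. In $L^1$, the family $S_0(K)$ obeys a sharp lower bound, with no logarithmic loss and a constant independent of $K$ (Theorem 1). The family $S_1(K)$ obeys none: $r+2$ nodes can suffice, although $r$ cannot (Theorems 2 and 3). The two families differ in order even for radial kernels when $r\ge2$ (Theorem 4). For $p>1$, finitely many nodes can suffice already in $S_0(K)$, and we find the exact number for each of a scale of Sobolev classes of kernels (Theorem 5).

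## 2 Approximation Results

We begin with the lower bound.

**Theorem 1.** *For each $s>0$ there is $c=c(r,s)>0$ with the following property. For every integrable $K$ there is an $f\in\Lambda^s$ such that*
$$\operatorname{dist}_1(f,S_0^M(K))\ge cM^{-s/r}\qquad\text{for all }M\ge1$$

The main difficulty is that the dilates of an arbitrary kernel form a family of uncontrolled complexity. We show that only a short range of smoothing factors matters. Below that range, the kernel can be eliminated by dividing the Fourier transform of one network by that of another.

*Proof.* Constants $C,C_1,\dots$ depend only on $r$ and $s$.

*Step 1: a random target.* Choose a nonnegative $\psi\in C_c^\infty((0,1)^r)$ with integral 1 and with support so small that $\hat\psi$ has no zero in $[-1,1]^r$. For $N=2,4,8,\dots$ let $J_N=\{0,\dots,N-1\}^r$. Let $\mathcal F$ be the set of functions
$$f=\psi+\sum_Nf_N,\qquad f_N(x)=N^{-s}\sum_{j\in J_N}a_{N,j}\,\psi(Nx-j)$$
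with all $a_{N,j}\in[0,1]$. We take these coefficients independent and uniformly distributed.

Each $f\in\mathcal F$ is nonnegative, is supported in $[0,1]^r$, and has $1\le\int f\le C$. For $m=1$ and $m=\lfloor s\rfloor+1$,
$$\|\Delta_h^mf_N\|_\infty\le CN^{-s}\min\{1,(N\|h\|)^m\}$$
Summing over $N$ shows that $f/C_1\in\Lambda^s$, and that $\mathcal F$ is uniformly Hölder continuous with exponent $\gamma=\min\{s,1\}/2$. Hence
$$\|D_\lambda f-f\|_1\le C(\lambda-1)^\gamma,\qquad 1\le\lambda\le2\tag{1}$$

Let $N_0$ be large and $\eta\in(0,1/2)$ small, both depending only on $r$ and $s$. Fix a dyadic $N\ge N_0$ and put
$$n=N^r,\qquad M_N=\left\lfloor\frac n{16(r+1)}\right\rfloor\ge1,\qquad \epsilon=\eta N^{-s},\qquad I=\{-N,\dots,N-1\}^r$$
Let $\mathcal A_N$ be the set of $f\in\mathcal F$ with $\operatorname{dist}_1(f,S_0^{M_N}(K))<\epsilon$. This is an open condition on the coefficients. We shall show that its probability is at most $4^{-n}$.

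*Step 2: reduction to a few algebraic varieties.* By a *variety* we mean an irreducible complex affine algebraic set. We claim that there is a collection $\mathcal V$ of at most $(N/\eta)^{C_2}$ varieties in $\mathbb C^I$, each of dimension at most $n/8$ and degree at most $C^n$, such that every $f\in\mathcal A_N$ admits an integrable $\tilde q$ with
$$\|f-\tilde q\|_1\le C\epsilon,\qquad \big(\hat{\tilde q}(k)\big)_{k\in I}\in\bigcup_{V\in\mathcal V}V\tag{2}$$

Lemma 1 (in the appendix) provides two varieties $\Sigma$ and $Q$ with these bounds on dimension and degree. For $M_N$-point measures $\mu$ and $\nu$, the vector $(\hat\mu(k))_{k\in I}$ lies in $\Sigma$. The vector $(\hat\mu(k)/\hat\nu(k))_{k\in I}$ lies in $Q$ whenever it is defined.

For each $f\in\mathcal A_N$ select $q_f=\mu_f*D_{\sigma_f}K\in S_0^{M_N}(K)$ with $\|f-q_f\|_1<\epsilon$. Call $f$ *narrow* if $\sigma_f\le(\epsilon/N)\sigma_g$ for some $g\in\mathcal A_N$.

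Suppose first that $f$ is narrow. Take such a $g$ and set $t=\sigma_f/\sigma_g$. The function $u=D_tq_g/\int g$ has the form $\nu*D_{\sigma_f}K$ with $\nu$ an $M_N$-point measure. It is within $\epsilon$ in $L^1$ of a probability density supported in $[0,t]^r$.

Fix a real Schwartz function $v_1$ with $\hat v_1=1$ on $[-1,1]^r$, and put $v=D_{1/N}v_1$ and $E=v-v*u$. Then
$$\|E\|_1\le C(Nt+\epsilon)\le2C\epsilon\le1/2$$
for small $\eta$. Since $\|q_f\|_1\le C$, the series
$$\tilde q=q_f+q_f*E+q_f*E*E+\cdots$$
converges in $L^1$, and $\|\tilde q-q_f\|_1\le C\epsilon$. For $k\in I$ we have $\hat u(k)=1-\hat E(k)\ne0$, so
$$\hat{\tilde q}(k)=\frac{\hat q_f(k)}{\hat u(k)}=\frac{\hat\mu_f(k)\hat K(\sigma_fk)}{\hat\nu(k)\hat K(\sigma_fk)}=\frac{\hat\mu_f(k)}{\hat\nu(k)}$$
Thus (2) holds for every narrow $f$ with the single variety $Q$.

The smoothing factors of the remaining $f$, if there are any, have pairwise ratios below $N/\epsilon$. They therefore lie in an interval $[\sigma_0,\sigma_0N/\epsilon]$ with $\sigma_0>0$. Consider the grid of numbers $\sigma_0(1+\epsilon^{1/\gamma})^l$, $l=0,1,\dots$, ending with the first one that is at least $\sigma_0N/\epsilon$. It has at most $4N\epsilon^{-1-1/\gamma}$ points.

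For each remaining $f$ choose $\lambda\in[1,1+\epsilon^{1/\gamma}]$ such that $\sigma=\lambda\sigma_f$ is on the grid, and let $\tilde q=D_\lambda q_f$. By (1), $\|f-\tilde q\|_1\le C\epsilon$. The vector $(\hat{\tilde q}(k))_{k\in I}$ lies in the image of $\Sigma$ under the diagonal map with entries $\hat K(\sigma k)$. Let $\mathcal V$ consist of $Q$ and the closures of these images, one for each grid point. Fact A (in the appendix) gives the required bounds, and the claim follows.

*Step 3: recovery of the coefficients.* Put $\beta=\chi/\hat\psi\in C_c^\infty((-1,1)^r)$. For integrable $g$ define
$$(Tg)_j=\frac1n\sum_{k\in I}\beta(k/N)\,\hat g(k)\,e^{2\pi i\langle k,j\rangle/N},\qquad j\in J_N$$
Let $\check\beta$ be the inverse Fourier transform of $\beta$. By Poisson summation,
$$(Tg)_j=\int g(x)\sum_{l\in\mathbb Z^r}\check\beta(j+Nl-Nx)\,dx$$
The points $j+Nl$ run once through $\mathbb Z^r$, and $\check\beta$ is a Schwartz function. Hence
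$$\sum_{j\in J_N}|(Tg)_j|\le C\|g\|_1\tag{3}$$
Also,
$$\hat f_N(k)=N^{-s}n^{-1}\hat\psi(k/N)\sum_{j\in J_N}a_{N,j}e^{-2\pi i\langle k,j\rangle/N}$$
The numbers $\chi(k/N)$ sum to 1 over each residue class modulo $N$. Discrete Fourier inversion therefore gives
$$nN^s\,Tf_N=(a_{N,j})_{j\in J_N}\tag{4}$$

*Step 4: the probability estimate.* Condition on the coefficients at all levels other than $N$, so that $f-f_N$ is fixed. If $f\in\mathcal A_N$, then by (2)–(4) the vector $(a_{N,j})_j$ is within $\ell^1$ distance $C\eta n$ of
$$nN^s\,[T\tilde q-T(f-f_N)]$$
This point lies in the image of some $V\in\mathcal V$ under a fixed affine map. Fact A and Lemma 2 (in the appendix) give
$$\Pr(\mathcal A_N)\le(N/\eta)^{C_2}\,C^n\,\eta^{n/4}$$
Take $N_0$ so large that $n\ge8C_2$. The right side is then at most $(C_3\eta^{1/8})^n$, which is at most $4^{-n}$ for small $\eta$.

These probabilities sum to less than 1, so some $f\in\mathcal F$ lies in no $\mathcal A_N$ with $N\ge N_0$. Given $M\ge1$, take the least dyadic $N\ge N_0$ with $M_N\ge M$. Then $N\le CM^{1/r}$ and $\operatorname{dist}_1(f,S_0^M(K))\ge\eta N^{-s}$. The function $f/C_1$ has the stated property. □

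The order in Theorem 1 is attained when $K$ is a tensor-product B-spline of order $\lfloor s\rfloor+1$. The spline quasi-interpolant of $f\in\Lambda^s$ with mesh $1/N$ has $O(N^r)$ nodes, support in a fixed cube, and uniform error $O(N^{-s})$ (DeVore and Popov 1988). Thus
$$\inf_{K\in L^1}\ \sup_{f\in\Lambda^s}\ \operatorname{dist}_1(f,S_0^M(K))\asymp M^{-s/r}\tag{5}$$

The next theorem shows that the corresponding quantity for $S_1^M(K)$ is zero once $M\ge r+2$. The idea that difference quotients of a generic function can be universal goes back to Marcinkiewicz (1935), who considered convergence almost everywhere.

**Theorem 2.** *For a generic $K\in L^1$, the closure of $S_0^{r+1}(K)$ contains every integrable function with integral zero, and $S_1^{r+2}(K)$ is dense in $L^1$. Each approximating network needs at most two distinct smoothing factors.*

*Proof.* We use a heat operator, because it has a difference approximation with only $r+1$ points. Let $e_1,\dots,e_r$ be the standard basis. Put $v_j=e_j$ for $j<r$ and $v_r=-\sum_{j<r}e_j$, and define
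$$L=\frac12\sum_{j=1}^r\langle v_j,\nabla\rangle^2-r\,\partial_r,\qquad L_hG=h^{-2}\sum_{j=1}^r\big[G(\cdot+hv_j)-G(\cdot+h^2e_r)\big]$$
Since $\sum v_j=0$, Taylor's formula gives $L_hG\to LG$ in $L^1$ as $h\to0$, for $G\in C_c^\infty$.

The symbol of $L$ is $-2\pi^2\sum_j\langle v_j,\xi\rangle^2-2\pi ir\xi_r$, which vanishes only at the origin. A bounded function that annihilates $L(C_c^\infty)$ thus has Fourier transform supported at the origin, and so is constant. By the Hahn–Banach theorem and separability, there is a countable set $\Phi\subset C_c^\infty$ such that $L\Phi$ is dense among the integrable functions with integral zero.

For $\phi\in\Phi$ and $\epsilon>0$, the set
$$U(\phi,\epsilon)=\{K\in L^1:\operatorname{dist}_1(L\phi,S_0^{r+1}(K))<\epsilon\}$$
is open, because a network with fixed parameters depends continuously on $K$. To see that it is dense, take $K_0\in C_c^\infty$ and put
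$$K=K_0+t^{1/2}D_t\phi,\qquad G=t^{-1/2}D_{1/t}K=\phi+t^{-1/2}D_{1/t}K_0\tag{6}$$
As $t\to0$, both $\|K-K_0\|_1$ and $\|LG-L\phi\|_1$ are $O(t^{1/2})$. Since $L_hG\in S_0^{r+1}(K)$ for every $h>0$, we have $K\in U(\phi,\epsilon)$ for small $t$.

A generic $K$ therefore belongs to every $U(\phi,1/l)$, $l=1,2,\dots$, which proves the first assertion. It also has $\int K\ne0$. Every $f\in L^1$ is then a multiple of $K$ plus a function with integral zero, so one more node suffices. □

The same phenomenon occurs for bounded kernels of any finite smoothness $k$. Work in the space of integrable $C^k$ functions whose derivatives of order at most $k$ vanish at infinity. Choose an integer $m$ and a number $\lambda$ with $k+r<\lambda<2m$. Use $L=\sum_j\partial_j^{2m}$ with its central difference approximation, and replace $t^{\pm1/2}$ in (6) by $t^{\pm\lambda}$. The proof then gives density with $2mr+2$ nodes.

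The count $r+2$ in Theorem 2 is within one of the best possible.

**Theorem 3.** *For every integrable $K$ there is a probability density $f$ with $\operatorname{dist}_1(f,S_1^r(K))\ge2^{-r-1}$.*

*Proof.* If $\int K=0$, any probability density will do. Otherwise normalize so that $\int K=1$. For a unit vector $\omega=(\omega',\omega'')\in\mathbb R^r\times\mathbb R$ and real $\tau$, put
$$H(\omega,\tau)=\int K(y)\,|\langle\omega',y\rangle+\omega''|^{i\tau}dy$$
This function is continuous by dominated convergence, and $H(\omega,0)=1$. By compactness there is $h>0$ such that $|H(\omega,\tau)|\ge1/2$ for all $\omega$ and all $|\tau|\le rh$.

Let $f$ be the radial probability density under which $\log\|x\|$ is uniform on $[0,2\pi/h]$. Polar coordinates show that, for every unit vector $\theta$,
$$\int f(x)\,|\langle\theta,x\rangle|^{ilh}dx=0,\qquad l=1,\dots,r\tag{7}$$

Consider $q=\sum_{j=1}^rw_j(D_{\sigma_j}K)(\cdot-z_j)$, and let $\epsilon=\|f-q\|_1$. The $r$ points $z_j/\sigma_j$ lie in a hyperplane $\langle\theta,y\rangle=b$ with $\|\theta\|=1$. Put $R=(1+b^2)^{1/2}$ and $\omega=(\theta,b)/R$. The substitutions $x=\sigma_jy+z_j$ give
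$$\int q(x)\,|\langle\theta,x\rangle|^{ilh}dx=H(\omega,lh)P_l,\qquad P_l=\sum_{j=1}^rw_j\zeta_j^l,\quad\zeta_j=(R\sigma_j)^{ih}$$
Hence $|P_0|\ge1-\epsilon$, and by (7), $|P_l|\le2\epsilon$ for $1\le l\le r$.

We finish with the standard recurrence for power sums (Turán 1984). Write $\prod_j(X-\zeta_j)=\sum_{l=0}^rc_lX^l$. Then $\sum_lc_lP_l=0$, $|c_0|=1$, and $\sum_l|c_l|\le2^r$. Therefore $1-\epsilon\le2(2^r-1)\epsilon$, which gives the result. □

The kernels in Theorem 2 are not radial. The order (5) can nevertheless be beaten by a radial kernel once the smoothing factors vary. The exponent below is known on bounded domains (Maiorov 2003; Lin et al. 2014). What is added here is that one integrable kernel attains it on the whole space.

**Theorem 4.** *For $r\ge2$ there is a radial $K\in L^1$ such that, for all $s>0$, $f\in\Lambda^s$, and $M\ge1$,*
$$\operatorname{dist}_1(f,S_1^M(K))\le C(r,s)\,M^{-s/(r-1)}$$

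*Proof.* Repeat the proof of Theorem 2 in the space of radial integrable functions, with $L$ the Laplacian. It has a difference approximation on the $r+1$ vertices and the center of a regular simplex. Averaging over rotations shows that Laplacians of radial test functions are dense among radial functions with integral zero. We obtain a radial $K$ such that the closure of $S_1^{r+3}(K)$ contains every translate of every radial integrable function.

Let $f\in\Lambda^s$ and $N\ge1$. Fix a smooth, compactly supported function $\zeta(\|x\|^2)$ equal to 1 on $[0,1]^r$. Jackson's theorem, on a cube containing its support, gives a polynomial $P$ of degree at most $N$ with $\|f-\zeta(\|\cdot\|^2)P\|_1\le CN^{-s}$.

Let $Y$ run through a basis of the harmonic polynomials of degree at most $N$, with each $Y$ homogeneous of degree $l=l(Y)$. There are $n\le CN^{r-1}$ of them, and every polynomial of degree at most $N$ is a combination of them with coefficients polynomial in $\|x\|^2$ (Stein and Weiss 1971, Chap. IV). So we may write
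$$\zeta(\|x\|^2)P(x)=\sum_YY(x)\,G_Y^{(l)}(\|x\|^2/2)\tag{8}$$
Here $G_Y$ is obtained by integrating $l$ times from $+\infty$. It is smooth and vanishes for large arguments.

Choose unit vectors $a_1,\dots,a_n$ such that the restriction to the sphere of any polynomial of degree at most $N$ is determined by its values there. By the Funk–Hecke formula, the spherical integral of $Y(a)\langle x,a\rangle^m$ is zero for $m<l$ and a nonzero multiple of $Y(x)$ for $m=l$. There are consequently real numbers $c_{Y,j}$ with
$$\sum_jc_{Y,j}\langle x,a_j\rangle^m=0\quad(m<l),\qquad\sum_jc_{Y,j}\langle x,a_j\rangle^l=l!\,Y(x)$$
Expand $G_Y$ about $(\|x\|^2+h^2)/2$ in powers of $h\langle x,a_j\rangle$. As $h\to0$, the functions
$$\sum_{j=1}^n\Big[\sum_Yh^{-l}c_{Y,j}\,G_Y(\|x+ha_j\|^2/2)\Big]$$
converge uniformly to (8), with supports in a fixed ball. Each bracket is radial about $-ha_j$. Hence (8) is in the closure of $S_1^{(r+3)n}(K)$. Taking $N$ comparable to $M^{1/(r-1)}$ proves the theorem for large $M$, and the zero network handles the rest. □

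We turn to $p>1$, the setting of Theorem 3 and Proposition 1 of Park and Sandberg (1993). For an integer $k\ge0$ and $1<u\le\infty$, let $B^{k,u}$ be the completion of $C_c^\infty$ in the norm
$$\|K\|_1+\sum_{|\alpha|\le k}\|\partial^\alpha K\|_u$$
For $u<\infty$ this is $L^1\cap W^{k,u}$. For $u=\infty$ it is the space described after Theorem 2. When $p=\infty$, we read $L^p$ as the space of continuous functions vanishing at infinity.

**Theorem 5.** *Let $1<p\le u\le\infty$, let $k\ge0$ be an integer, and put*
$$M_*=k+2+\left\lfloor\frac rp-\frac ru\right\rfloor$$
*Then $S_0^{M_*}(K)$ is dense in $L^p$ for a generic $K\in B^{k,u}$, and $S_0^{M_*-1}(K)$ is dense in $L^p$ for no $K\in B^{k,u}$.*

*Proof.* Put $\kappa=k+r/p-r/u$. Note that $B^{k,u}$ embeds continuously in $L^p$.

For the first assertion let $m=M_*-1>\kappa$, and fix $\lambda\in(\kappa,m)$. The functions $\partial_1^m\phi$ with $\phi\in C_c^\infty$ are dense in $L^p$. Indeed, an annihilating functional is a function in $L^{p'}$ with $p'<\infty$, or a finite measure. Its mollifications are polynomials in $x_1$ that vanish at infinity, and so are zero.

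As in Theorem 2, it suffices to show that each open set
$$\{K\in B^{k,u}:\operatorname{dist}_p(\partial_1^m\phi,S_0^{m+1}(K))<\epsilon\}$$
is dense. Given $K_0\in C_c^\infty$, put
$$K=K_0+t^{\lambda-r/p}\phi(\cdot/t),\qquad G=t^{r/p-\lambda}K(t\,\cdot)$$
As $t\to0$, $K\to K_0$ in $B^{k,u}$ because $\lambda>\kappa$. Also
$$\|\partial_1^mG-\partial_1^m\phi\|_p=t^{m-\lambda}\|\partial_1^mK_0\|_p\to0$$
For fixed $t$, the functions $h^{-m}\Delta_{he_1}^mG$ belong to $S_0^{m+1}(K)$ and tend to $\partial_1^mG$ in $L^p$. This proves the first assertion.

For the second, let $m=M_*-2\le\kappa$ and $0\ne K\in B^{k,u}$. Choose an even, nonzero $\psi\in C_c^\infty$ with integral zero, and put $\psi_t=t^{r/p}D_t\psi$. Lemma 3 (in the appendix) gives, for every $(m+1)$-point measure $\mu$,
$$\|\mu*K*\psi_t\|_\infty\le\Omega(t)\,\|\mu*K\|_p,\qquad \Omega(t)=A\max_{|\alpha|\le m}\|\partial^\alpha(K*\psi_t)\|_\infty$$
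where $A$ does not depend on $\mu$ or $t$. By scaling, every $q\in S_0^{m+1}(K)$ with smoothing factor $\sigma$ satisfies
$$\|q*\psi_\rho\|_\infty\le\Omega(\rho/\sigma)\,\|q\|_p,\qquad\rho>0\tag{9}$$

We claim that $\Omega(t)\to0$ at both ends of $(0,\infty)$. For $t\ge1$, we have $\Omega(t)\le C\|K\|_1t^{r/p-r}$, and $p>1$.

For $t\le1$, split $\alpha=\alpha'+\beta$ with $|\alpha'|\le k$ and $|\beta|\le\max\{0,m-k\}\le r/p-r/u$. By Hölder's inequality,
$$\|\partial^\alpha(K*\psi_t)\|_\infty\le C\|\partial^{\alpha'}K\|_u\,t^{r/p-r/u-|\beta|}\le C\|K\|_{B^{k,u}}$$
with $C$ independent of $K$ and $t$. For a test function in place of $K$, the left side is $O(t^{1+r/p})$, since $\int\psi=0$. Test functions are dense in $B^{k,u}$, so the claim follows.

Put $c_0=\|\psi\|_2^2/(6\|\psi\|_p)$. Choose $R>1$ with $\Omega<c_0$ outside $[1/R,R]$, and take $\rho>R^2$. Let
$$f=\psi+\rho^{-r/p}\psi((\cdot-a)/\rho)$$
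where $a$ is chosen to make the two supports disjoint. Then $\|f\|_p\le2\|\psi\|_p$ and
$$(f*\psi_1)(0)=(f*\psi_\rho)(a)=\|\psi\|_2^2$$
If some $q\in S_0^{m+1}(K)$ were sufficiently close to $f$, (9) would give $\Omega(1/\sigma)\ge c_0$ and $\Omega(\rho/\sigma)\ge c_0$. This contradicts $\rho>R^2$. □

For example, in $L^2(\mathbb R^r)$ with a common smoothing factor, the least possible number of nodes is 2 for kernels in $L^1\cap L^2$. It is $\lfloor r/2\rfloor+2$ for continuous integrable kernels that vanish at infinity.

## 3 Concluding Remarks

The two $L^1$ theorems of Park and Sandberg have the same hypothesis, but they admit very different improvements. With a common smoothing factor, no integrable kernel has a better order on $\Lambda^s$ than a B-spline. If one node may use a second smoothing factor, $r+2$ nodes suffice for a generic integrable kernel. Theorem 5 shows that the lower bound fails in every $L^p$ with $p>1$. Theorem 2 shows that it also fails in $L^1$ for targets with integral zero, so the use of $\int g\ge1$ in Step 2 reflects a real restriction.

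The constructions use kernels with structure at arbitrarily small scales, and they place no bound on the weights. They mark the limits of lower bounds that hold for all kernels, and are not proposed as numerical methods.

We have not decided whether $S_1^{r+1}(K)$ can be dense in $L^1$. The least number of nodes that some integrable kernel can achieve there is either $r+1$ or $r+2$.

## Appendix

We use three known results. The degree of an $m$-dimensional variety is the number of its points on a general affine subspace of codimension $m$. Closures in Fact A and Lemmas 1 and 2 are Zariski closures.

**Fact A** (Heintz 1983; Harris 1992). *The closure of the image of a variety under an affine map is a variety of no larger dimension or degree. Degree is multiplicative under Cartesian products. The degrees of the irreducible components of the intersection of a variety $V$ with hypersurfaces of degrees $d_1,\dots,d_l$ sum to at most $d_1\cdots d_l\deg V$. The Segre–Veronese cone, which is the closure of*
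$$\{(w\zeta^k)_{k\in\{0,\dots,d\}^r}:w\in\mathbb C,\ \zeta\in(\mathbb C\setminus\{0\})^r\}$$
*for $d\ge1$, is a variety of dimension $r+1$ and degree $r!\,d^r$.*

**Fact B** (Lelong's volume bounds; see Chirka 1989). *Let $V$ be a variety of dimension $m$ and degree $d$, and let $B$ be a Euclidean ball of radius $\rho$. The $2m$-dimensional volume of $V\cap B$ is at most $d\,\pi^m\rho^{2m}/m!$. It is at least $\pi^m\rho^{2m}/m!$ if the center of $B$ lies on $V$.*

**Fact C** (Kergin interpolation; Micchelli 1980). *Let $z_0,\dots,z_m\in\mathbb R^r$, with repetitions allowed, and let $\varphi$ be smooth. The polynomial*
$$x\mapsto\sum_{j=0}^m\int_{\triangle_j}\varphi^{(j)}(\lambda_0z_0+\dots+\lambda_jz_j)(x-z_0,\dots,x-z_{j-1})\,d\lambda$$
*agrees with $\varphi$ at each $z_j$. Here $\varphi^{(j)}$ is the $j$th total derivative, and $\triangle_j$ is the simplex of barycentric coordinates, with uniform measure of mass $1/j!$.*

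Viewing the Fourier coefficients of sums of translates as a polynomial manifold is the approach of Maiorov (2005). In the next lemma, the factor $M!$ that comes from permuting the nodes is what prevents a logarithmic loss.

**Lemma 1.** *Let $I=\{-N,\dots,N-1\}^r$, $n=N^r$, and $1\le M\le n$. There are varieties $\Sigma,Q\subset\mathbb C^I$, of dimension at most $2(r+1)M$ and degree at most $C(r)^n$, with the following property. For all $M$-point measures $\mu$ and $\nu$, we have $(\hat\mu(k))_{k\in I}\in\Sigma$, and $(\hat\mu(k)/\hat\nu(k))_{k\in I}\in Q$ if $\hat\nu$ has no zero on $I$.*

*Proof.* Let $X$ be the closure of the set of vectors $(w\zeta^k)_{k\in I}$. After a monomial is absorbed into $w$, this is the Segre–Veronese cone with $d=2N-1$. Let $F:X^M\to\mathbb C^I$ be the addition map, and let $\Sigma$ be the closure of its image. Then $\Sigma$ contains each $(\hat\mu(k))_{k\in I}$.

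We first check that $\dim\Sigma=m$, where $m=(r+1)M$. Take all $w_j=1$, and take distinct $\zeta_1,\dots,\zeta_M$ in $\{1,\dots,N\}^r$. The columns of the Jacobian of $(\sum_jw_j\zeta_j^k)_{k\in\{0,\dots,d\}^r}$ represent values and first partial derivatives at the $\zeta_j$. They act on polynomials of degree at most $2N-1$ in each variable. Tensor-product Hermite interpolation shows that these $m$ functionals are independent.

Thus $X^M$ and $\Sigma$ have the same dimension, and the fibers of $F$ are finite and nonempty outside a proper algebraic subset $Z$ of $\Sigma$. The tuples with two equal entries form a set of dimension less than $m$, so we may enlarge $Z$ to contain their images. Each fiber over $\Sigma\setminus Z$ then has at least $M!$ points.

A general affine subspace $W$ of codimension $m$ misses $Z$ and meets $\Sigma$ in $\deg\Sigma$ points. The finite set $F^{-1}(W)$ is a linear section of $X^M$. By Fact A,
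$$\deg\Sigma\le\frac{(\deg X)^M}{M!}\le\exp(\deg X)\le\exp(r!\,2^rn)$$

Next consider
$$\{(a,b,y)\in\Sigma\times\Sigma\times\mathbb C^I:a_k=b_ky_k\text{ for all }k\in I\}$$
Its open subset on which no $b_k$ vanishes is a graph over a nonempty open subset of $\Sigma\times\Sigma$. The closure of this graph is therefore an irreducible component of dimension $2m$. By Fact A its degree is at most $2^{|I|}(\deg\Sigma)^2$. Let $Q$ be the closure of its projection to the $y$ coordinates. □

**Lemma 2.** *Let $n$ be even, let $V\subset\mathbb C^n$ be a variety of dimension at most $n/8$ and degree $d$, and let $0<\delta\le1$. The set of $a\in[0,1]^n$ within $\ell^1$ distance $\delta n$ of $V$ has measure at most $d\,13^n\delta^{n/4}$.*

*Proof.* Put $l=n/2$ and $\rho=2\delta\sqrt l$. Suppose that $\sum|a_j-v_j|\le\delta n$ with $v\in V$. Then $|a_j-v_j|\le2\delta$ on some set $J$ of $l$ coordinates. The projections to $\mathbb C^J$ satisfy $\|a_J-v_J\|\le\rho$ and $\|v_J\|\le3\sqrt l$.

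Fix $J$, and let $V_J$ be the closure of the projection of $V$. Take a maximal $2\rho$-separated set of points of $V_J$ with norm at most $3\sqrt l$. The open balls of radius $\rho$ about them are disjoint and lie in the ball of radius $5\sqrt l$ about the origin. By Facts A and B, there are at most $d\,(2.5/\delta)^{n/4}$ such points.

The vector $a_J$ is within $3\rho$ of one of them. The real points of a ball of radius $3\rho$ have $l$-dimensional volume at most
$$(2\pi e/l)^{l/2}(3\rho)^l\le(25\delta)^l$$
Summing over the points and over at most $2^n$ sets $J$ gives the bound
$$2^n\,d\,(2.5/\delta)^{n/4}(25\delta)^{n/2}\le d\,13^n\delta^{n/4}\qquad\square$$

**Lemma 3.** *Let $1\le p\le\infty$, $0\ne K\in L^1\cap L^p$, and $m\ge0$. There is a constant $A$ such that every $(m+1)$-point measure can be written as $\mu=\sum_{|\alpha|\le m}\partial^\alpha\nu_\alpha$, where the $\nu_\alpha$ are finite measures whose total variations sum to at most $A\|\mu*K\|_p$.*

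*Proof.* Put $\mu_l=\chi(\cdot-l)\mu$ for $l\in\mathbb Z^r$, and define
$$[\mu]=\max_l\ \max_{|\beta|\le m}\left|\int(x-l)^\beta\,d\mu_l(x)\right|$$
At most $2^r(m+1)$ of the $\mu_l$ are nonzero. In $\int\varphi\,d\mu_l$, replace $\varphi$ by the polynomial of Fact C at the atoms of $\mu_l$. Each derivative of $\varphi$ is then multiplied by the $\mu_l$-integral of a polynomial in $x-l$, of degree at most $m$ and with bounded coefficients. Summing over $l$ gives
$$\mu=\sum_{|\alpha|\le m}\partial^\alpha\nu_\alpha,\qquad\sum_\alpha|\nu_\alpha|(\mathbb R^r)\le C(r,m)\,[\mu]\tag{10}$$

It remains to bound $[\mu]$ by a constant times $\|\mu*K\|_p$. If no such bound holds, there are $(m+1)$-point measures $\mu^{(n)}$ with $[\mu^{(n)}]=1$ and $\|\mu^{(n)}*K\|_p\to0$. After integer translations, the maximum defining $[\mu^{(n)}]$ is attained at $l=0$. Pass to a subsequence along which each atom converges or tends to infinity, and each $\nu_\alpha^{(n)}$ in (10) has a weak-* limit $\nu_\alpha$.

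The distributional limit $\Theta=\sum\partial^\alpha\nu_\alpha$ of the $\mu^{(n)}$ has finite support. Testing against the functions $x^\beta\chi(x)$ shows that $\Theta\ne0$.

Take a nonzero $\varphi\in C_c^\infty$. Each $K*\partial^\alpha\varphi$ is continuous and vanishes at infinity, so at every point
$$\sum_\alpha\nu_\alpha*K*\partial^\alpha\varphi=\lim_n\mu^{(n)}*K*\varphi=0$$
Hence $\hat\Theta\hat\varphi\hat K=0$. The function $\hat\Theta\hat\varphi$ is real-analytic and not identically zero, and $\hat K$ is continuous. It follows that $K=0$, a contradiction. □
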